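# How Many Documents Does Novel Word Detection Need? Co-occurrences Can Cost the Fourth Power of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplicial condition decides whether the novel words of a separable topic model can be detected, and when it holds, word co-occurrences suffice. We ask how many documents are wasted by relying on co-occurrences. For a fixed number of topics and a fixed document length, we determine the sample complexity of detection for every prior, up to constants. It is $\log(W/\delta)/(\eta h^2)$, where $W$ is the vocabulary size, $\eta$ the least word frequency, $\delta$ the error probability, and $h$ a Hellinger version of the simplicial margin. For co-occurrence methods, $h^{-2}$ is replaced by $h^{-8}$ in the worst case. This exponent is exact, and no moment order below the document length improves it. In polynomial time we attain $h^{-4}$ for every prior, and the optimal $h^{-2}$ when all combinations of topics co-occur. Under the noisy XOR hypothesis, the exponent 4 cannot be lowered for all document lengths.

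## 1 Introduction

Topic models such as Latent Dirichlet Allocation [1] describe $M$ independent documents over a vocabulary of $W$ words by means of $K\ge2$ topics. The topics are the columns of an unknown column-stochastic matrix $\beta$. Each document draws weights $\theta$ from a prior on the simplex $\Delta\subset\mathbb R^K$, and then draws $N\ge 2$ iid words $x_1,\dots,x_N$ from $p=\beta\theta$.

We write $a=\mathbb E\theta$, $Y_k=\theta_k/a_k$, and $Y_v=\sum_kv_kY_k$ for $v\in\mathbb R^K$. The normalized correlation matrix is $R'=\mathbb E[YY^\top]$. Word $w$ has frequency $f_w=(\beta a)_w$ and topic profile $b_w=(\beta_{wk}a_k/f_w)_k\in\Delta$, so that $p_w=f_wY_{b_w}$. The *novel words* of topic $k$ form the set $I_k=\{w:b_w=e_k\}$. We use a quantitative form of separability.

**Condition 1** *(Separability).* Every word has $f_w\ge\eta$. For every $k$, we have $f(I_k):=\sum_{w\in I_k}f_w\ge\rho$, and $b_{wk}\le1-\tau$ for all $w\notin I_k$.

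Here $\eta,\rho,\tau>0$, and necessarily $\eta\le 1/W$ and $a_{\min}\ge\rho$. A *detector* must output $\{I_1,\dots,I_K\}$. Our lower bounds hold even if it knows the prior and only has to output the union of these sets. Throughout, $\delta\le1/4$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $K,N,\rho,\tau$.

Ding, Ishwar, Rohban and Saligrama [4] showed that consistent detection is possible exactly when $R'$ is *simplicial*, meaning that no row lies in the convex hull of the others (see also [5]). Their algorithm uses only word pairs. Higher moments therefore never make an impossible detection problem possible. Fig. 1 shows why they can still matter.

| $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_+$ | $\theta_-$ |
|---|---|---|---|---|
| $q$ | $q$ | $0$ | $\lambda$ | $0$ |
| $q$ | $0$ | $q$ | $0$ | $\lambda$ |
| $0$ | $q$ | $0$ | $q$ | $q+\lambda$ |
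| $0$ | $0$ | $q$ | $q+\lambda$ | $q$ |

*Figure 1: Four equally likely atoms of a prior from Sec. 4, with a background topic omitted. The pair probabilities of topics $+$ and $-$ differ by order $\lambda^2$, which takes $\lambda^{-4}$ documents to notice. The triple $(+,1,2)$ appears once in about $\lambda^{-1}$ documents, while $(-,1,2)$ never appears.*

Table 1 lists the closest results. To our knowledge, no earlier work gives matching bounds for an arbitrary prior. The degenerate models studied in [8, 9] have dependent or colliding topic vectors, whereas here it is the prior that degenerates. The loss from pairwise counts has been studied for hypergraph block models [10, 11].

*Table 1: Related work on separable topic models.*

| Reference | Topic weights | Upper bound | Lower bound |
|---|---|---|---|
| [2, 3] | Simplicial or full rank | Polynomial, from pairs | None matching |
| [4, 5] | Simplicial | Polynomial, from pairs | Impossibility at margin zero |
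| [6, 7] | Full rank, with further conditions | Rates for estimating $\beta$ | Minimax, for estimating $\beta$ |
| This paper | Any prior | $\log(W/\delta)/(\eta h^2)$ | Matching, for each prior |

This leaves two questions:

(a) Which property of the prior determines the **number of documents** that detection needs?

(b) How far from this number are **co-occurrence methods**, and can a **polynomial-time** algorithm do better?

Lemmas 1 and 2 answer (a). Lemmas 3–5 answer (b), as summarized in Table 2.

*Table 2: Worst-case dependence of the sample complexity on $h$. Every exponent is tight. For the starred entry, tightness is over all $N$ and assumes Condition 3.*

| Detector | Any prior | Full overlap (Condition 2) |
|---|---|---|
| Unrestricted | $h^{-2}$ | $h^{-2}$ |
| Polynomial time | $h^{-4}$ (∗) | $h^{-2}$ |
| Moments of order $r$, $2\le r<N$ | $h^{-8}$ | $h^{-4}$ |

## 2 Simplicial Margins

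Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. Recall that $H^2\le\|P-Q\|_1\le2H$ and that $H^2$ is jointly convex. For $2\le r\le N$, put
$$T^r_v=\mathbb E[Y_v\,\theta^{\otimes(r-1)}],\qquad T^r_k=T^r_{e_k}.$$
Thus $T^r_k$ is the law of the topics of $r-1$ further words in a document, given that its first word has topic $k$.

**Definition 1.** A pair $(k,c)$ is *admissible* if $c\in\Delta$ and $c_k=0$. With minima over admissible pairs, the *margins* of the prior are
$$h=\min H(T^N_k,T^N_c),\qquad \gamma_r=\min\|T^r_k-T^r_c\|_1 .$$

Since $T^2_k(j)=R'_{kj}a_j$, the simplicial condition says that $\gamma_2>0$. Our first result makes the necessity argument of [4] quantitative. It assumes that Condition 1 leaves some room to vary $\beta$:
$$\tau\le1/3,\qquad W\ge2K+2,\qquad a_{\min}\ge\rho+\eta W.\tag{1}$$

**Lemma 1** *(Necessary number of documents).* Fix any prior and assume (1). If a detector errs with probability at most $\delta$ for every $\beta$ satisfying Condition 1, then
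$$M\ge\frac{\log(W/\delta)}{2N^24^N\,\eta h^2}.$$

*Proof.* Fix an admissible pair $(k,c)$. Put $v=e_k-c$ and $L=W-K-1\ge W/2$. We define $\beta^0,\dots,\beta^L$ through the rows of $\beta\operatorname{diag}(a)$.

In model $0$, word $0$ has row $\eta(2e_k+c)$ and words $1,\dots,L$ have row $\eta(e_k+c)$. The remaining $K$ words are novel, one for each topic, and bring the column sums up to $a$. By (1), each of them has frequency at least $\rho+\eta$. Model $j\ge1$ changes row $j$ to $2\eta e_k$ and row $0$ to $\eta(e_k+2c)$.

All these models satisfy Condition 1, their sets of novel words are distinct, and $\beta^j\le2\beta^0$ entrywise. The vector $(\beta^j-\beta^0)\theta$ has entries $\eta Y_v$ at $j$, $-\eta Y_v$ at $0$, and zero elsewhere.

Let $P^n_j$ be the law of $n\le N$ words in model $j$. Changing $\beta^0$ to $\beta^j$ one position at a time gives
$$|P^n_j(x)-P^n_0(x)|\le\eta\sum_{i:\,x_i\in\{0,j\}}\ \sum_z|T^n_v(z)|\,\Gamma_i(x_{-i}\mid z).$$
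Here $\Gamma_i$ is the stochastic kernel that generates words from topics using $\beta^j$ before position $i$ and $\beta^0$ after it. Summing over $x$, we record for later use that
$$\|P^n_j-P^n_0\|_1\le2n\eta\|T^n_v\|_1.\tag{2}$$

Now take $n=N$, drop this superscript, and let $(k,c)$ attain $h$. We have $\Gamma_i\le2^{N-1}\Gamma_1$. Whenever $x_i\in\{0,j\}$, we also have
$$P_0(x)\ge\eta\sum_z(T_k+T_c)(z)\,\Gamma_1(x_{-i}\mid z).$$
Cauchy–Schwarz, first in $i$ and then in $z$, yields
$$\chi^2(P_j\|P_0)\le 2N^24^{N-1}\eta\sum_z\frac{(T_k-T_c)(z)^2}{(T_k+T_c)(z)}\le N^24^N\eta h^2 .$$

Let $E_j$ be the event that the detector gives the answer for model $j$. These events are disjoint, so for some $j\ge 1$ the event $E_j$ has probability at most $\delta/L$ in model $0$. It has probability at least $1-\delta$ in model $j$. By Cauchy–Schwarz, $(1-\delta)^2\le(1+\chi^2)^M\delta/L$. Hence $e^{M\chi^2}\ge W/(4\delta)\ge\sqrt{W/\delta}$. ∎

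Our second result, proved in Sec. 3, matches this bound in $h$, $W$, $\eta$ and $\delta$ simultaneously.

**Lemma 2** *(Sufficient number of documents).* There is a detector, knowing neither the prior nor $h$, that errs with probability at most $\delta$ under Condition 1 whenever
$$M\ge C\,\frac{\log(W/\delta)}{\eta h^2}.$$

We end this section by comparing the margins. The comparison improves when no combination of topics is rare.

**Condition 2** *(Overlap).* A prior has *$r$-overlap* with constant $\kappa>0$ if some topic $k_0$ satisfies $\mathbb E[\theta_{k_0}^{N-r}\theta_{z_1}\cdots\theta_{z_r}]\ge\kappa$ for all $z\in[K]^r$. The case $r=N$, which implies the others, is *full overlap*.

**Proposition 1.** We have $\gamma_2\le\dots\le\gamma_N$, $\ h^2\le\gamma_N\le2h$, and $\ a_{\min}\gamma_N^2\le\gamma_2$. Under full overlap, also $\gamma_N\ge\sqrt\kappa\,h$.

*Proof.* Marginalization contracts the $\ell_1$ norm, which gives the first claim. The second is the comparison between $H$ and $\ell_1$. For the third, if $\|v\|_\infty\le1$ then
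$$\|T_v^N\|_1^2\le(\mathbb E|Y_v|)^2\le\mathbb EY_v^2=\sum_j\frac{v_j}{a_j}T^2_v(j)\le\frac{\|T^2_v\|_1}{a_{\min}}.\tag{3}$$
Under full overlap, every entry of $T_k^N$ is at least $\kappa$, so $H^2(T^N_k,T^N_c)\le\|T^N_k-T^N_c\|_1^2/\kappa$. ∎

In particular, $h>0$ exactly when $R'$ is simplicial.

## 3 Detection Algorithms

Both detectors attach an estimated point to each word and then look for extreme points. The following rule adapts the robust loner test of [12] and the neighborhoods of [4].

**Proposition 2** *(Decoding).* Let $b\mapsto F_b$ be affine on $\Delta$, and let $\operatorname{dist}$ be the Euclidean distance or, for probability vectors, $H$. Suppose that $\operatorname{dist}(F_{e_k},F_b)>4\epsilon$ whenever $b_k\le1-\tau$, and that $\operatorname{dist}(\hat F_w,F_{b_w})\le\epsilon$ for all $w$. Put
$$\operatorname{Far}(w)=\{w':\operatorname{dist}(\hat F_w,\hat F_{w'})>2\epsilon\}.$$
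Then $w$ is novel if and only if $\hat F_w$ is more than $2\epsilon$ from the convex hull of $\{\hat F_{w'}:w'\in\operatorname{Far}(w)\}$. For $w\in I_k$, the complement of $\operatorname{Far}(w)$ is $I_k$.

*Proof.* By convexity, every convex combination of estimated points is within $\epsilon$ of the same combination of true points.

If $w\in I_k$, the triangle inequality identifies $\operatorname{Far}(w)$ as the complement of $I_k$. Every mixture of profiles from that set has $b_k\le1-\tau$, so the distance to the hull exceeds $2\epsilon$.

If $w$ is not novel, then $\operatorname{Far}(w)$ contains every novel word. Since $F_{b_w}$ is a mixture of the $F_{e_k}$, the distance is at most $2\epsilon$. ∎

For Lemma 2 we need Hellinger estimates that lose no factor $\log(1/h)$. The Le Cam–Birgé tournament provides them. It uses two published facts.

* *Robust tests* [13]. For any laws $P_1,P_2$, there is a test on $n$ iid samples from $P$ with the following property. If $H(P,P_i)\le H(P_1,P_2)/4$, it selects the other law with probability at most $\exp(-nH^2(P_1,P_2)/C)$, where $C$ is absolute.
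* *Sign patterns* [14, Theorem 6.2.1]. Any $m$ real polynomials of degree at most $s$ in $d\ge2$ variables have at most $(50sm)^d$ sign patterns.

**Proposition 3** *(Estimation).* Let $\mathcal P$ be a set of laws on $D\ge2$ points, contained in the image of a polynomial map of degree $s\geq 1$ in $d\ge2$ variables. Suppose that $n\epsilon^2\ge C_0(d\log(sD)+\log(1/\delta))$, with $C_0$ absolute. There is an estimator $\hat P\in\mathcal P$ from $n$ samples such that, whenever $P$ is within $\epsilon$ of a member of $\mathcal P$, we have $H(\hat P,P)\le10\epsilon$ with probability at least $1-\delta$.

*Proof.* Take a maximal $\epsilon$-separated subset of $\mathcal P$ as a net, and consider a ball of radius $t\epsilon$ with $t\ge1$. Within the ball, the square root of each coordinate ranges over an interval containing at most $5t\sqrt D$ multiples of $\epsilon/(2\sqrt D)$. Any two net points in the ball are strictly separated by one of these thresholds in some coordinate. Comparing a coordinate with a squared threshold is a polynomial sign condition on the parameters. The ball therefore contains at most $(250stD^{3/2})^d$ net points.

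Run the robust test on every pair of net points. Let $\hat P$ minimize the largest distance to a point that beats it. Choose a net point $P_1$ within $2\epsilon$ of $P$. The probability that some point at distance at least $8\epsilon$ beats $P_1$ is at most
$$\sum_{t\ge8}\bigl(250s(t+1)D^{3/2}\bigr)^d e^{-nt^2\epsilon^2/C}\le\delta .$$
Outside this event, both $P_1$ and $\hat P$ are beaten only from distance less than $8\epsilon$. If they differ, one beats the other. Thus $H(\hat P,P_1)<8\epsilon$. ∎

*Proof of Lemma 2.* Put $\epsilon=C_1\sqrt{\log(W/\delta)/(\eta M)}$ with $C_1$ large, and let $Q_b=\mathbb E[Y_b\,p^{\otimes(N-1)}]$. Given $x_1=w$, the *context* $(x_2,\dots,x_N)$ has law $Q_{b_w}$.

*Separation.* A context $y\in I_{z_1}\times\dots\times I_{z_{N-1}}$ has probability $Q_b(y)=T^N_b(z)\prod_l\beta_{y_lz_l}$. Also $\sum_{w\in I_k}\beta_{wk}\ge\rho$. Restricting to such contexts gives
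$$H^2(Q_{e_k},Q_b)\ge\rho^{N-1}H^2(T^N_k,T^N_b).$$
If $b_k\le1-\tau$, then $b=(1-t)e_k+tc$ with $t\ge\tau$ and $(k,c)$ admissible. Rationalizing the difference shows that $|\sqrt u-\sqrt{(1-t)u+tu'}|\ge\frac t2|\sqrt u-\sqrt{u'}|$ for $u,u'\ge0$. Therefore
$$H(Q_{e_k},Q_b)\ge\tfrac12\tau\rho^{(N-1)/2}h.\tag{4}$$

*First half of the corpus.* The document law $P$ is a polynomial of degree $N+1$ in the $WK+K^N$ entries of $\beta$ and $\mathbb E\theta^{\otimes N}$. Apply Proposition 3 to the set of all $K$-topic document laws, with $D=W^N$. Its hypothesis holds because $1/\eta\ge W$. With probability at least $1-\delta/3$, we obtain a topic model with $H(\hat P,P)\le10\epsilon$.

The context laws $\hat Q_w$ of this model lie in the convex hull $\hat{\mathcal Q}$ of at most $K$ laws. For a word of fitted frequency zero, choose any $\hat Q_w\in\hat{\mathcal Q}$. The inequality $\bigl\|u/\|u\|-u'/\|u'\|\bigr\|\le2\|u-u'\|/\|u\|$, applied to square-root vectors, gives
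$$\sum_wf_wH^2(Q_{b_w},\hat Q_w)\le4H^2(P,\hat P).$$
Averaging over $I_k$ shows that $Q_{e_k}$ is within $\epsilon'=20\epsilon/\sqrt\rho$ of $\hat{\mathcal Q}$. By convexity, so is every $Q_{b_w}$.

*Second half of the corpus.* By a Chernoff bound, with probability at least $1-\delta/3$ every word starts at least $\eta M/4$ documents. Apply Proposition 3 to the contexts of each word, with family $\hat{\mathcal Q}$, parameters $d=K$ and $s=1$, accuracy $\epsilon'$, and failure probability $\delta/(3W)$. This estimates every $Q_{b_w}$ within $10\epsilon'$. For $C$ large, the right side of (4) exceeds $40\epsilon'$, and Proposition 2 finishes the proof. ∎

This detector is not efficient. Algorithm 1 instead projects each context word onto a subspace learned from pairs. Frequency scaling and dimension reduction from pairs are known devices [15, 16]. The new difficulty is that the corpus may be far too small for pairs to reveal the whole topic subspace. We show that the missed directions are harmless.

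**Algorithm 1** *(Projected contexts of order $r$).*

1. Split the corpus into three equal parts. Let $g$ be the empirical law of $x_1$ in the first part.
2. Let $\hat G$ be the average of $(e_{x_1}e_{x_2}^\top+e_{x_2}e_{x_1}^\top)/(2\sqrt{g_{x_1}g_{x_2}})$ over the second part. Let the columns of $U$ be its top $K$ orthonormal eigenvectors. Put $\phi(w)=U^\top e_w/\sqrt{g_w}$.
3. Split the third part into $\lceil8\log(3W/\delta)\rceil$ equal batches. For each word $w$ and each batch, average $\bigl(\phi(x_2),\ \phi(x_2)\otimes\dots\otimes\phi(x_r)\bigr)$ over the documents with $x_1=w$, using zero if there are none. Let $\hat F_w$ be the coordinatewise median of these averages.
4. Apply Proposition 2 with $\epsilon=C_1\sqrt{\log(W/\delta)/(\eta M)}$.

**Lemma 3** *(Polynomial time).* Let $2\le r\le N$. Algorithm 1 runs in time polynomial in $W$ and $M$. Under Condition 1, it errs with probability at most $\delta$ whenever
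$$M\ge C\,\frac{\log(W/\delta)}{\eta\gamma_r^2}.$$

*Proof.* Besides averaging, the work consists of one eigendecomposition and $W$ convex quadratic programs, so the time is polynomial.

*Concentration.* With probability at least $1-\delta/3$, we have $f_w/2\le g_w\le2f_w$ for all $w$. Condition on such a $g$. Put $u_w=p_w/\sqrt{g_w}$ and $G=\mathbb E[uu^\top]=\mathbb E\hat G$. The summands of $\hat G$ have norm at most $2/\eta$ and second moment at most $(4/\eta)I$. The matrix Bernstein inequality [17] gives $\|\hat G-G\|\le\epsilon$ with probability at least $1-\delta/3$. Condition on this event as well.

Since $p_w\le f_w/\rho\le 2g_w/\rho$, we have $\|u\|^2\le2/\rho$ and $\mathbb E[\|\phi(x_2)\|^2\mid\theta]\le2K/\rho$. Given $x_1=w$, the vector averaged in step 3 therefore has bounded second moment. Its mean is $F_{b_w}$, where
$$F_v=\bigl(\mathbb E[Y_vU^\top u],\ \mathbb E[Y_v(U^\top u)^{\otimes(r-1)}]\bigr).$$
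In a batch of size $m$, the word $w$ starts at least $\eta m/2$ documents with probability at least $7/8$. By Chebyshev's inequality, the batch average is within $O((\eta m)^{-1/2})$ of $F_{b_w}$ with probability at least $3/4$. By Hoeffding's inequality, this holds in more than half of the batches, except with probability $\delta/(3W)$. The dimension is bounded, so for $C_1$ large, $\|\hat F_w-F_{b_w}\|\le\epsilon$ for all $w$ with probability at least $1-\delta/3$.

*Separation.* Let $\Pi=UU^\top$. Since $G$ is positive semidefinite of rank at most $K$, Weyl's inequality gives $\|(I-\Pi)\hat G\|\le\epsilon$. Hence
$$\|(I-\Pi)G\|\le2\epsilon,\qquad \mathbb E\|u-\Pi u\|^2=\operatorname{tr}\bigl((I-\Pi)G(I-\Pi)\bigr)\le2K\epsilon.\tag{5}$$

Let $v=e_k-b$ with $b_k\le1-\tau$. Then $Y_v=\langle\ell,u\rangle$, where $\ell_w=v_j\sqrt{g_w}/f(I_j)$ for $w\in I_j$ and $\ell_w=0$ for non-novel $w$. We have $\|\ell\|^2\le4/\rho$ and $\mathbb E[Y_vu]=G\ell$. Thus
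$$\mathbb EY_v^2=\langle\ell,\Pi G\ell\rangle+\langle\ell,(I-\Pi)G\ell\rangle\lesssim\|F_v\|+\epsilon.\tag{6}$$

Restricting to contexts of novel words, and then using Cauchy–Schwarz with $\sum_wg_w=1$, we get
$$\tau\rho^{r-1}\gamma_r\le\|\mathbb E[Y_vp^{\otimes(r-1)}]\|_1\le\|\mathbb E[Y_vu^{\otimes(r-1)}]\|_2 .$$
Replace $u$ by $\Pi u$ one factor at a time. Since $u$ is bounded, the last norm is at most
$$\|F_v\|+O\bigl(\mathbb E[|Y_v|\,\|u-\Pi u\|]\bigr)\lesssim\|F_v\|+\mathbb EY_v^2+\mathbb E\|u-\Pi u\|^2 .$$
By (5) and (6), $\gamma_r\lesssim\|F_v\|+\epsilon$. For $C$ large this forces $\|F_v\|>4\epsilon$, and Proposition 2 applies. ∎

With Proposition 1, the choices $r=N$ and $r=2$ give the upper bounds in the last two rows of Table 2.

## 4 Limits of Moments and of Polynomial Time

**Definition 2.** An *order-$r$ detector* splits the corpus in advance into $B$ batches. For each batch, each set $J$ of $r$ positions, and each $y\in[W]^r$, it sees the number of documents with $x_J=y$. It sees nothing else, and its computation is unrestricted.

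Algorithm 1 has order $r$. Every function of the empirical co-occurrence matrix has order $2$, and so does the algorithm of [4]. Small differences between expected counts do not by themselves give a lower bound, because the fluctuations and parities of the counts also carry information. The next proof controls their entire law.

**Lemma 4** *(Cost of moments).* Assume (1) and $r$-overlap. There is $C'$, depending only on $K,N,W,\eta,\rho,\kappa,B$, such that if $\gamma_r\le1/C'$, then every order-$r$ detector with error at most $1/4$ under Condition 1 needs $M\ge1/(C'\gamma_r^2)$.

*Proof.* Constants in this proof may depend on the listed parameters. Use models $0$ and $1$ from Lemma 1, built from a pair attaining $\gamma_r$. By (2) and (3),
$$\|P^r_1-P^r_0\|_1\lesssim\gamma_r,\qquad\|P^N_1-P^N_0\|_1\lesssim\sqrt{\gamma_r}.\tag{7}$$

*The lattice of counts.* Let $*$ be a word that is novel for $k_0$ in both models. Let $S(x)$ be the count vector of the single document $x$, minus that of $(*,\dots,*)$. Let $\mathcal G$ be the set of documents with at most $r$ positions different from $*$. Every word has probability at least $\eta$ in some topic. Hence every $x\in\mathcal G$ has probability at least $\kappa'=\eta^N\kappa$ in both models.

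Let $x^J$ be $x$ with the positions outside $J$ replaced by $*$. Each coordinate of $S$ depends on only $r$ positions, so Möbius inversion gives
$$S(x)=\sum_{|J|\le r}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}S(x^{J'}).$$
All values of $S$ therefore lie in the lattice $\Lambda$ generated by $S(\mathcal G)$.

*Smoothing.* Write convolution of measures on $\Lambda$ as a product. Put $\nabla_s=\delta_s-\delta_0$, a difference of point masses. Let $\nu_0,\nu_1$ be the laws of $S$ in the two models, and let $\nu$ be either one.

For nonzero $s\in S(\mathcal G)$, the law $\nu$ is a mixture that gives weight $2\kappa'$ to the uniform law on $\{0,s\}$. In $\nu^n$, this component is used $j\sim\operatorname{Bin}(n,2\kappa')$ times. Applying $\nabla_s$ to its $j$-th power gives a measure of norm $2\max_i\binom ji2^{-j}\le2/\sqrt{j+1}$. Averaging over $j$,
$$\|\nabla_s\nu^n\|_1\lesssim(n+1)^{-1/2}.$$
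This extends to every fixed $s\in\Lambda$, because $\nabla_{s+s'}=\nabla_s+\delta_s\nabla_{s'}$ and $\nabla_{-s}=-\delta_{-s}\nabla_s$.

Consider a batch of size $m$. Each measure $\omega_i=\nu_0^i\nu_1^{m-1-i}$ contains two factors $\nu^n$ with $n=\lfloor(m-1)/4\rfloor$. So, for fixed $s,s'\in\Lambda$,
$$\|\nabla_s\omega_i\|_1\lesssim m^{-1/2},\qquad\|\nabla_s\nabla_{s'}\omega_i\|_1\lesssim m^{-1}.$$

*Replacement.* Fix a basis $(s_j)$ of $\Lambda$ and write $S(x)=\sum_jn_j(x)s_j$. The identity $\nabla_{s+s'}=\nabla_s+\nabla_{s'}+\nabla_s\nabla_{s'}$ shows that $\nabla_{S(x)}-\sum_jn_j(x)\nabla_{s_j}$ is a fixed signed sum of products $\nabla_s\nabla_{s'}$. Substitute this into
$$\nu_1-\nu_0=\sum_x(P_1^N-P_0^N)(x)\,\nabla_{S(x)}.$$
The coefficients of the $\nabla_{s_j}$ are the coordinates of $\mathbb E_1S-\mathbb E_0S$, which are $O(\gamma_r)$ by (7). The coefficients of the products are $O(\sqrt{\gamma_r})$. Therefore
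$$\|\nu_1^m-\nu_0^m\|_1\le\sum_{i<m}\|(\nu_1-\nu_0)\omega_i\|_1\lesssim\sqrt m\,\gamma_r+\sqrt{\gamma_r}.$$
The two laws of the detector's input are thus at $\ell_1$ distance $O(\sqrt M\gamma_r+\sqrt{\gamma_r})$. Error at most $1/4$ requires distance at least $1$. ∎

We now show that the largest gaps allowed by Proposition 1 occur at every order.

**Proposition 4.** Let $2\le r<N$. There are priors indexed by small $\lambda>0$, with $a_{\min}$ and $\kappa$ bounded below, that have:

(i) $K=r+4$, $r$-overlap, $h^2\asymp\lambda$, and $\gamma_r\asymp\lambda^2$;

(ii) $K=r+4$, full overlap, $h\asymp\lambda$, and $\gamma_r\asymp\lambda^2$.

For $r=2$, the overlap and margins in (ii) also hold for the three-topic logistic normal prior $\theta\propto(1,e^\zeta,e^{(1+\lambda)\zeta})$ with $\zeta\sim\mathcal N(0,1)$.

Fix the other parameters subject to (1). In case (i), the optimal number of documents is $\Theta(\lambda^{-1})$, while every order-$r$ detector needs $\Omega(\lambda^{-4})$. In case (ii), these numbers are $\Theta(\lambda^{-2})$ and $\Omega(\lambda^{-4})$.

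*Proof.* By Proposition 1, it suffices to prove $\gamma_r\lesssim\lambda^2$, together with $h^2\gtrsim\lambda$ in (i) and $\gamma_N\gtrsim\lambda$ otherwise.

(i) The topics are a background topic $0$, twins $+$ and $-$, and auxiliary topics $1,\dots,r+1$. Let $q=1/(4r)$ and $\lambda\le q$. The prior gives equal weight to the following atoms.

* Type A, one for each $\xi\in\{0,1\}^r$:
$$\theta_i=q\xi_i\ \ (1\le i\le r),\qquad\theta_{r+1}=q(1-\xi_r),\qquad\theta_\pm=q\sum_{i<r}(1-\xi_i)+\lambda\frac{1\pm(-1)^{|\xi|}}2 .$$
* Type B, one for each choice of at most $r$ of the groups $\{+,-\},\{1\},\dots,\{r+1\}$. Each topic in a chosen group has weight $q$.

In every atom, topic $0$ takes the remaining weight, which is at least $3/8$. The type B atoms give $r$-overlap.

The difference $Z=\theta_+-\theta_-$ equals $\lambda(-1)^{|\xi|}$ on type A and zero on type B. In particular, $a_+=a_-$. On type A, $\theta$ is an affine function of $\xi$ plus $O(\lambda)$. Parity is orthogonal to all polynomials of degree below $r$. Hence $\mathbb E[Z\theta^{\otimes(r-1)}]=O(\lambda^2)$, and $\gamma_r\lesssim\lambda^2$.

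At $\lambda=0$, the type B atoms with at most one group show that $Y_+=Y_-$ is the only linear relation among the $Y_k$. By (3), the kernel of $v\mapsto T_v^2$ is then spanned by $e_+-e_-$. Compactness and continuity give the following for small $\lambda$:

(†) Every admissible pair has $\|T_k^2-T_c^2\|_1\gtrsim1$, unless $k$ has a twin $k'$ and $c_{k'}\ge1/2$.

Only these exceptional pairs remain. One of the atoms $\xi=(1,\dots,1,1)$ and $\xi=(1,\dots,1,0)$ has $\theta_k=0$ and $\theta_{k'}=\lambda$. Let $z$ list the $r$ auxiliary topics present in that atom, padded to length $N-1$ with topic $0$. No other atom contains all of these topics and a twin. Thus $T^N_k(z)=0$ and $T^N_c(z)\gtrsim\lambda$, which gives $h^2\gtrsim\lambda$.

(ii) Add the type B atom containing all groups. This gives full overlap. Since $Z=0$ on the new atom, we still have (†), $\|T^r_k-T^r_{k'}\|_1\lesssim\lambda^2$, and $\|T^N_k-T^N_{k'}\|_1\gtrsim\lambda$.

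For an exceptional pair, write $e_k-c=(e_k-e_{k'})+t(e_{k'}-c')$, with $t\geq0$ and $c'\in\Delta$ supported outside the twins. Let $D=\|T^N_k-T^N_c\|_1$. The triangle inequality gives $\lambda\lesssim D+t$. Applying (†) to $(k',c')$ gives $t\lesssim D+\lambda^2$. Hence $D\gtrsim\lambda$ for small $\lambda$.

*The logistic normal prior.* Full overlap is clear. Let $y=2e^\zeta/(1+2e^\zeta)$, and note that $Y_3=Y_2e^{\lambda\zeta}/\mathbb E[Y_2e^{\lambda\zeta}]$. Up to $O(\lambda)$ in $L^2$,
$$\theta=(1-y,y/2,y/2),\qquad Y_1-Y_2=V_1,\qquad (Y_3-Y_2)/\lambda=V_2 .$$
Here $V_1$ is a nonconstant affine function of $y$, and $V_2=y\,(\log\frac y{1-y}-\text{const})/\mathbb Ey$ is strictly convex. Both have mean zero.

Choose $t$ so that $V_2-tV_1$ is orthogonal to $y$. Then $v=(-\lambda t,\lambda t-1,1)$ satisfies $T^2_v=O(\lambda^2)$. According to the sign of $t$, either $v$ or $-v/(1-\lambda t)$ equals $e_k-c$ for an admissible pair. Thus $\gamma_2\lesssim\lambda^2$.

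A nonzero combination of $V_1$ and $V_2$ has at most two zeros, so it is not orthogonal to all quadratics in $y$. For every admissible pair, $Y_{e_k-c}=t_1(Y_1-Y_2)+t_2(Y_3-Y_2)$ with $|t_1|+|t_2|\ge1$. For small $\lambda$, it follows that $\|T^3_k-T^3_c\|_1\gtrsim|t_1|+\lambda|t_2|\ge\lambda$. ∎

Finally, we show that the loss in Lemma 3 without overlap reflects a computational barrier. We use a standard but unproved hypothesis, supported by statistical query and sum-of-squares lower bounds [18, 19]. A related barrier for tensor completion appears in [20].

**Condition 3** *(Noisy XOR hypothesis).* Let $N\ge3$ and $0<\alpha<N/2$, and let $\sigma\in\{\pm1\}^{Nn}$ be uniform. A sample is a uniform $N$-subset of $[Nn]$, labelled by the product of its $\sigma_i$, with the label flipped with probability $1/4$. No polynomial-time algorithm distinguishes $\lceil n^\alpha\rceil$ such samples from samples with uniform labels, with advantage $1/10$ for infinitely many $n$.

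**Lemma 5** *(Cost of polynomial time).* Assume Condition 3. Let $K=2N$, $W=2Nn$, $\eta=1/W$, $\rho=1/(4N)$ and $\tau=1/2$. There are priors with $h^{-2}\asymp W^\alpha$ for which every polynomial-time detector with error at most $1/4$ under Condition 1 needs $M\gtrsim h^{-4}$, for all large $n$.

*Proof.* Split $[Nn]$ into $N$ blocks of size $n$. The words are the pairs $(i,\pm1)$. For each block $l$ and sign $t$, topic $(l,t)$ is uniform on the words $(i,t\sigma_i)$ with $i$ in block $l$. The two topics of a block are twins.

Let $\lambda=1/\lceil n^\alpha\rceil$. The prior has two parts.

* With probability $1-\lambda$, omit a uniformly chosen block and let $\theta$ be uniform on the other $2N-2$ topics. The resulting document law $P_{\rm com}$ does not depend on $\sigma$.
* With probability $\lambda$, draw signs $t_1,\dots,t_N$ whose product is $+1$ with probability $3/4$, uniformly given their product. Let $\theta$ be uniform on the topics $(l,t_l)$.

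Call this model I. Model II is obtained by independently re-randomizing the sign of every occurrence of $(1,\pm1)$. It is a topic model with the same prior. Both models satisfy Condition 1 for $n\geq2$, and the word $(1,+1)$ is novel only in model I.

*The margin.* For twins, $h^2\le\mathbb E|Y_k-Y_{k'}|\lesssim\lambda$. At $\lambda=0$, all linear relations among the $Y_k$ are generated by the equalities of twins, so (†) holds. For an exceptional pair, let $z$ contain one topic from each other block, chosen so that the signs of $k$ and $z$ have product $-1$. Then $T^N_k(z)\asymp\lambda$ and $T^N_c(z)\ge\frac12T^N_{k'}(z)=\frac32T^N_k(z)$. Hence $h^2\asymp\lambda$.

*Simulation.* A document meets all $N$ blocks with probability $\lambda'=\lambda N!/N^N$. Conditional on this event, it can be generated exactly from XOR samples. Take the next sample that meets every block, attach uniform signs whose product is its label, and shuffle the words.

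Conditional on the complementary event, the document law is $(1-\lambda'')P_{\rm com}+\lambda''P'$ with $\lambda''\le\lambda$. On documents that miss a block, $P'\lesssim n^{-N}\lesssim P_{\rm com}$. This conditional law therefore has $\chi^2$ divergence $O(\lambda^2)$ from $P_{\rm com}$.

Generate each document from XOR samples with probability $\lambda'$, and from $P_{\rm com}$ otherwise. A sample meets every block with probability at least $N!/N^N$, so the expected number of samples consumed is at most $M\lambda$. Suppose that $M\lambda^2$ is below a small constant. By Markov's inequality and tensorization of $\chi^2$, the probability of exhausting the $1/\lambda$ samples and the total variation distance from a model I corpus then sum to at most $1/20$.

*Reduction.* Toss a fair coin, and on heads re-randomize the signs of $(1,\pm1)$ in the simulated corpus. Run the detector. Accept if it declares $(1,+1)$ novel on tails, or non-novel on heads. If the samples run out, accept with probability $1/2$.

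With planted labels, we accept with probability at least $3/4-1/20$. With uniform labels, all signs in the corpus are independent and uniform. The corpus is then independent of the coin, and we accept with probability $1/2$. This contradicts Condition 3. ∎

For $1<\alpha<N/2$, Lemma 2 uses $O(W^{1+\alpha}\log W)$ documents on these priors, while polynomial time needs $\Omega(W^{2\alpha})$. The gap is therefore present already for three-word documents. Moreover, no bound $CW^Ah^{-s}$ with fixed $A$ and $s<4$ can hold in polynomial time for all $N$: take $\alpha>2A/(4-s)$.

## 5 Discussion

Second moments decide whether novel words can be detected, but they determine the number of documents only up to a fourth power. For a given value of $\gamma_2$, the optimal dependence on the prior ranges from $\gamma_2^{-1/2}$ to $\gamma_2^{-2}$. One squaring comes from signals that low-order moments miss, and Algorithm 1 removes it. The other comes from rare or absent combinations of topics, and under Condition 3 it cannot in general be removed efficiently.

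Our constants are not optimized in $K,\rho,\tau$, and they grow exponentially with $N$. Lemma 4 concerns a fixed vocabulary and a fixed number of batches. Lemma 5 is the only conditional result, and for a given $N$ it leaves a factor $W\log W$ between the polynomial-time bounds. We have not treated documents whose length grows as the margin shrinks.
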